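# EVERY ITERATED LOGARITHM: THE QUERY COMPLEXITY OF LOW-ACCURACY EQUILIBRIUM DISCOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With noisy payoffs, finding an accurate equilibrium of a zero-sum game costs more than checking one. How much accuracy must be given up before the extra cost disappears? We answer this question for symmetric $k\times k$ games with payoffs in $[-1,1]$ and unit-variance Gaussian queries. At every fixed accuracy $\varepsilon\in(0,1)$ and fixed confidence, the minimax cost of discovery is $\Theta(k\log^{(\ell)}k)$, where the logarithm is iterated $\ell=\lceil 1/(1-\varepsilon)\rceil$ times. The overhead over linear-cost verification therefore persists at every nontrivial accuracy. It is replaced by its own logarithm each time $\varepsilon$ passes one of $1/2,\,2/3,\,3/4,\dots$. With a linear budget, the critical probability of winning against every opponent is $1/(2\log^*k)$. For games of rank at most $r$, the same law holds with $\min\{r,\log k\}$ in place of the innermost $\log k$. Without symmetry these savings are unavailable: every $\varepsilon<1$ requires $\Omega(k\log\log k)$ queries.

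## 1 INTRODUCTION

In a symmetric zero-sum game, both players choose from the same $k$ actions. Such games describe self-play and pairwise preferences. Each has a mixed strategy, or *lottery*, that wins with probability at least $1/2$ against every opponent. In preference learning it is called a von Neumann winner (Dudík et al., 2015). An $\varepsilon$-equilibrium corresponds to a lottery that wins with probability at least $(1-\varepsilon)/2$.

Anonymous (2026) separated two tasks for a learner who sees only noisy payoffs. *Verifying* a supplied equilibrium takes $O(k)$ queries, given an accuracy margin. *Discovering* one takes $\Omega(k\log\log k)$ queries in unrestricted games when $\varepsilon\le1/16$. Bandit self-play gives an $O(k\log k)$ upper bound (Bai et al., 2022). The lower bound says nothing about a learner who would be content to win 20% of the time, or 1%. *How inaccurate must an equilibrium be before it is as cheap to find as to check?*

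For symmetric games, no fixed nontrivial accuracy is low enough. The cost instead descends an infinite staircase, and we determine the location and height of every step (Table 1). For example, winning 30% of the time costs $\Theta(k\log\log k)$ queries, while winning 20% of the time costs $\Theta(k\log\log\log k)$.

Table 1: **The staircase for symmetric games**, at fixed accuracy and confidence.

| Accuracy $\varepsilon$ | Winning probability | Minimax discovery cost |
|---|---|---|
| $(0,\frac12]$ | $[\frac14,\frac12)$ | $\Theta(k\log\log k)$ |
| $(\frac12,\frac23]$ | $[\frac16,\frac14)$ | $\Theta(k\log\log\log k)$ |
| $(\frac23,\frac34]$ | $[\frac18,\frac16)$ | $\Theta(k\log\log\log\log k)$ |
| $(1-\frac1{\ell-1},\,1-\frac1\ell]$ | $[\frac1{2\ell},\frac1{2\ell-2})$ | $\Theta(k\log^{(\ell)}k)$ |

**Main contributions.**

- **A matching law at every fixed accuracy.** We determine the minimax complexity of symmetric games for each $\varepsilon\in(0,1)$, including the thresholds and the dependence on confidence (Theorem 3.1). To our knowledge, for $\varepsilon>1/2$ neither a superlinear lower bound nor an $o(k\log k)$ upper bound was known.
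- **The reach of a linear budget.** The winning probability achievable with $O(k)$ queries has a sharp threshold at $1/(2\log^*k)$ (Theorem 3.2).
- **The roles of rank and symmetry.** Low rank lowers the steps without moving them (Theorem 4.1). In unrestricted games, the $\Omega(k\log\log k)$ bound extends from $\varepsilon\le1/16$ to all $\varepsilon<1$, and it fails for every $\varepsilon>1$ (Theorem 5.1).

## 2 PROBLEM SETUP AND VERIFICATION

### 2.1 Observation Model and Objective

We use the model of Anonymous (2026). The matrix $A\in[-1,1]^{k\times k}$ is unknown, $k\ge3$, and the row player maximizes. Querying $(i,j)$ returns $A_{ij}$ plus fresh $\mathcal N(0,1)$ noise. A pair $(x,y)$ of mixed strategies is *$\varepsilon$-Nash* if neither player gains more than $\varepsilon$ by deviating. Let $\mathcal M_k(\varepsilon,\delta)$ be the least worst-case expected query count among policies that return such a pair with probability at least $1-\delta$ on every game.

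A game is *symmetric* if $A=-A^\top$. We then read $(1+A_{ij})/2$ as the probability that $i$ beats $j$, and define the exploitability of a lottery $q$ by
$$f_A(q)=\max_i\,(Aq)_i .$$
The two deviation gains at $(x,y)$ sum to $f_A(x)+f_A(y)$. By convexity, an $\varepsilon$-Nash pair gives $f_A((x+y)/2)\le\varepsilon$. Conversely, $f_A(q)\le\varepsilon$ makes $(q,q)$ an $\varepsilon$-Nash pair. Discovery thus amounts to finding a lottery with $f_A(q)\le\varepsilon$, which is nontrivial only for $\varepsilon<1$.

Let $\mathcal S_{k,r}(\varepsilon,\delta)$ be the minimax cost on symmetric games of rank at most $r$, where $r\ge2$, and let $\mathcal S_k=\mathcal S_{k,k}$. We write
$$\lambda=\frac1{1-\varepsilon},\qquad d=\min\{r,\log k\}.$$
The target winning probability is $1/(2\lambda)$, so $\lambda$ is an approximation ratio. For $x\ge1$, put $\log^{(0)}x=x$ and $\log^{(j+1)}x=\max\{1,\log\log^{(j)}x\}$. Let $\log^*x$ be the least $j$ with $\log^{(j)}x=1$.

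### 2.2 Fixed-Candidate Verification

The verifier of Anonymous (2026) works at any accuracy and margin.

**Lemma 2.1** (Verification). *Let $0\le\varepsilon'<\varepsilon<1$, $g=\varepsilon-\varepsilon'$, and $0<\alpha\le1/4$. With $O(kg^{-2}\log(1/\alpha))$ queries and error probability at most $\alpha$, one can accept a supplied $q$ if $f_A(q)\le\varepsilon'$ and reject it if $f_A(q)>\varepsilon$.*

*Proof.* Querying $(i,J)$ with $J\sim q$ gives a subgaussian sample of $(Aq)_i$. Within the stated budget, median elimination (Even-Dar et al., 2006) finds an action whose mean is within $g/4$ of the largest, with error probability $\alpha/2$. Estimate that mean to within $g/4$, again with error probability $\alpha/2$. Accept if the estimate is at most $\varepsilon'+g/4$. □

## 3 SYMMETRIC GAMES: THE STAIRCASE

**Theorem 3.1** (Iterated-logarithm law). *Fix $\varepsilon\in(0,1)$ and let $\ell=\lceil1/(1-\varepsilon)\rceil$. For all $k\ge k_0(\varepsilon)$ and $0<\delta\le1/4$,*
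$$\mathcal S_k(\varepsilon,\delta)=\Theta_\varepsilon\!\left(k\left[\log^{(\ell)}k+\log\frac1\delta\right]\right).$$

Linear cost is therefore possible only if the winning probability tends to zero. The next result says how fast it must do so.

**Theorem 3.2** (Threshold for a linear budget). *Fix $\theta\in(0,1)$ and let $k\to\infty$. If $\lambda=(1+\theta)\log^*k$, then $\mathcal S_k(\varepsilon,1/4)=O_\theta(k)$. If $\lambda=(1-\theta)\log^*k$, then $\mathcal S_k(\varepsilon,1/4)/k\to\infty$.*

Both theorems follow from two bounds whose leading constants do not depend on the number of logarithms.

**Proposition 3.3** (Lower bound). *Let $\ell\ge2$ and $s\ge(5120\ell)^4$ be integers with $s^2\le\log^{(\ell-2)}d$. Then*
$$\mathcal S_{k,r}(1-1/\ell,\;1/4)\ \ge\ \frac{k\log s}{2560}.$$

**Proposition 3.4** (Upper bound). *Let $\eta=1/T$ for an integer $T\ge10$. There is a constant $C_\eta$ such that, for every integer $L\ge1$, some policy makes at most $C_\eta k\log^{(L)}d$ queries and has the following guarantee. On every symmetric game of rank at most $r$, with probability at least $3/4$, its output satisfies*
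$$f_A(q)\le1-\frac{1-7\eta}{L}.$$

**Proof idea. Step 1: each additional lottery saves a logarithm.** Among $n$ actions, an approximate equilibrium can be described by $O(\log n)$ action labels. A lottery fitted to a large random sample of those actions is therefore exploited by only $\operatorname{polylog}n$ of them. We keep that lottery and fit a new one to its exploiters. After $L-1$ rounds, $\operatorname{poly}(\log^{(L-1)}k)$ actions remain. Solving the game among them requires finding $\operatorname{poly}(\log^{(L)}k)$ particular actions without missing any, which costs $k\log^{(L+1)}k$ queries. Every opponent is then held nearly to a draw by one of the $L$ lotteries, so their average wins with probability nearly $1/(2L)$ or more (Appendix C).

**Step 2: each hidden level demands its own probability mass.** The hard game has $\ell$ levels, each exponentially smaller than the one below. An action loses to a higher-level action unless it guesses that action's secret key. A *champion* guesses all higher keys correctly. If a champion goes unnoticed, it also beats almost all of the learner's lower-level mass, since the learner does not know its key. Only mass on its own level protects against it. The lottery would need mass $1/\ell$ on the bottom level and strictly more on every other level, which is impossible (Appendix B).

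**Step 3: the learner cannot rule out unnoticed champions.** With too few queries, a valid output can be spoiled by inserting any one of many absent champions, and most insertions leave the transcript plausible. The inserted action is the only violator of the output, so the insertion can be identified and undone. The resulting errors are disjoint, and their probabilities add (Appendix A).

**Remark 3.5 (Win/loss feedback).** Suppose a query returns $\pm1$ with mean $A_{ij}$. The upper bounds are unchanged. For noninteger $\lambda$, multiply the hard games by $a=\varepsilon/(1-1/\ell)<1$. Each observation then has likelihood ratio at least $(1-a)/2$, so Lemma A.1 holds with a constant depending on $\varepsilon$. Thus Table 1 also holds for binary duels, at $\delta=1/4$ and away from the thresholds.

## 4 LOW-RANK GAMES: THE SAME THRESHOLDS

Anonymous (2026) shows that every fixed rank has linear discovery cost. The following law covers the whole range from fixed rank to full rank.

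**Theorem 4.1** (Joint dependence on rank and size). *Fix $\varepsilon\in(0,1)$ and let $\ell=\lceil1/(1-\varepsilon)\rceil$. Uniformly over $k\ge k_0(\varepsilon)$, $r\ge2$, and $0<\delta\le1/4$,*
$$\mathcal S_{k,r}(\varepsilon,\delta)=\Theta_\varepsilon\!\left(k\left[\log^{(\ell-1)}\min\{r,\log k\}+\log\frac1\delta\right]\right).$$

**Remark 4.2 (Where rank enters).** The rank bound is used only for the first lottery, which leaves $\operatorname{poly}(r)$ exploiters in place of $\operatorname{polylog}k$. Rank $\log k$ is already as hard as full rank on every step.

## 5 UNRESTRICTED GAMES: NO LOWER STEPS

The upper bound relies on every principal subgame having value zero. The conclusion fails without symmetry.

**Theorem 5.1** (Critical accuracy for unrestricted games). *For every fixed $\varepsilon\in(0,1)$, we have $\mathcal M_k(\varepsilon,1/4)=\Omega(k\log\log k)$ as $k\to\infty$. For every fixed $\varepsilon>1$, we have $\mathcal M_k(\varepsilon,1/4)=O_\varepsilon(k)$.*

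The linear upper bound is the algorithm of Daskalakis et al. (2009), run with noisy best responses. The lower bound shows that no linear-query policy improves its accuracy by a constant.

## 6 RELATED WORK

**Noisy equilibrium discovery.** The closest work is Anonymous (2026). We take from it the comparison of discovery with verification and the propose–verify–restart scheme. Our lower bounds build on two of its ideas: an exponentially large dictionary of responses, and one error budget shared by many neighboring instances. Its construction has a single hidden layer and is not symmetric. Saad et al. (2026) separate exploration from certification in dueling bandits that have a Condorcet winner.

**Sparse strategies and constraint sampling.** Approximate equilibria of logarithmic support are due to Althöfer (1994) and Lipton & Young (1994). Our subgame solver is that of Grigoriadis & Khachiyan (1995). Solving a sample and then adding violated constraints follows Clarkson (1995), and we count violators by an Occam argument (Blumer et al., 1987). Our screening test is a sequential test in the style of Wald (1945).

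**Other thresholds and iterated logarithms.** With exact entries, deterministic algorithms need $\Omega(k^2)$ queries at any fixed accuracy below that of Daskalakis et al. (Fearnley & Savani, 2016). Tsuchiya (2026) determines the deterministic matrix-vector query complexity at small constant accuracy. Iterated logarithms appear in best-arm identification when the number of rounds is limited (Agarwal et al., 2017), whereas our policies are fully adaptive. The nearest structural analogue we know is asymmetric $k$-center, where recursive covering gives a $\log^*$ approximation (Panigrahy & Vishwanathan, 1998) and layered instances give matching computational hardness (Chuzhoy et al., 2005).

## 7 CONCLUSION

In symmetric games, discovery costs more than verification at every fixed nontrivial accuracy, and the overhead runs through every iterated logarithm from $\log\log k$ downward. These are asymptotic statements, and the lower steps separate only at extremely large $k$. We have not determined how the cost changes as $\varepsilon$ approaches a threshold from above, or the cost of unrestricted games at exactly $\varepsilon=1$. Our lower bounds use noise, so the thresholds for exact queries also remain open.

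## REFERENCES

A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 199, 1994.

Anonymous. From verification to discovery: The query complexity of equilibrium certification. Submission to ICLR 2027, 2026.

J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 11, 2010.

Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Inf. Process. Lett.*, 24, 1987.

J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. *J. ACM*, 52, 2005.

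K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.

C. Daskalakis, A. Mehta, and C. Papadimitriou. A note on approximate Nash equilibria. *Theor. Comput. Sci.*, 410, 2009.

M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

J. Fearnley and R. Savani. Finding approximate Nash equilibria of bimatrix games via payoff queries. *ACM Trans. Econ. Comput.*, 4, 2016.

M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 18, 1995.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

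R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

R. Panigrahy and S. Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. *J. Algorithms*, 27, 1998.

E. M. Saad, V. Thuot, and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

T. Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.

A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16, 1945.

## A AN INSERTION LEMMA

Both superlinear lower bounds use the following setting. There is a finite set $\mathcal T$ of *types* and a set $H$ of $N\ge k/2$ actions, called *places*. A *world* is a pair $\omega=(\pi,\zeta)$, and it determines a game $A^\omega\in[-1,1]^{k\times k}$. The placement $\pi:\mathcal T\to H\cup\{\bot\}$ has independent coordinates. Each type is *absent* ($\pi(u)=\bot$) with probability $1/2$ and is otherwise sent to a uniform place. The parameter $\zeta$ takes finitely many values and is independent of $\pi$.

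A place is *free* if no type is sent to it. For absent $u$ and free $i$, let $\omega^{u\to i}$ be the world obtained by setting $\pi(u)=i$. We assume that this changes only entries involving action $i$.

Each world and output $z$ have an associated set of actions $\operatorname{Viol}(\omega,z)$. Call $(u,i)$ *fatal* if $u$ is absent, $i$ is free, and $\operatorname{Viol}(\omega^{u\to i},z)=\{i\}$. Call $u$ *dangerous* if $(u,i)$ is fatal for at least $N/2$ places $i$.

**Lemma A.1** (Insertion). *Let $\ell\ge1$ and $s\ge(5120\ell)^4$, and let $U=U(\zeta)\subseteq\mathcal T$ have size at most $\ell s$. Suppose that, for every policy with a bounded number of queries,*
$$\mathbb P(\text{the output is valid and fewer than $s/32$ types in $U$ are dangerous})\le\tfrac1{10}.\tag{1}$$
*Then any policy whose output is valid with probability at least $3/4$ in every world has worst-case expected cost at least $k\log s/2560$.*

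*Proof.* Suppose a cheaper policy exists. Stop it, with an arbitrary output, before it exceeds $k\log s/256$ queries. By Markov's inequality, its output is still valid with probability at least $0.65$. We show that at least $s/32$ types in $U$ are dangerous with probability at most $1/10$. Together with (1), this is a contradiction.

**Disjoint errors.** Let $p_\omega$ be the density of the transcript, including private randomness, and put $\Lambda_{u,i}=p_{\omega^{u\to i}}/p_\omega$. The prior satisfies $\mathbb P(\omega)=N\,\mathbb P(\omega^{u\to i})$.

For a fixed output, the map $(\omega,u,i)\mapsto\omega^{u\to i}$ is injective on fatal triples. Indeed, $i$ is the unique violator in the new world, and $u$ is the unique type sent there. Hence
$$\mathbb E\sum_{(u,i)\text{ fatal}}\Lambda_{u,i}
=N\int\sum_{(\omega,u,i)\text{ fatal}}\mathbb P(\omega^{u\to i})\,p_{\omega^{u\to i}}\ \le\ N.\tag{2}$$

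**Likelihood ratios.** Let $N_i$ count the queries involving action $i$. Since $\sum_{i\in H}N_i\le N\log s/64$, at most $N/4$ places have $N_i>\frac1{16}\log s$. Call these places *heavy*.

Fix $\omega$, an absent $u$, and a free $i$. Let $Z_t$ be the noise in query $t$, and let $\Delta_t\in[-2,2]$ be the change in its mean caused by the insertion. Then $\log\Lambda_{u,i}=\sum_t(\Delta_tZ_t-\Delta_t^2/2)$. Each $\Delta_t$ is determined before $Z_t$ is drawn, so
$$M_{u,i}=\exp\sum_t\left(-\Delta_tZ_t-\Delta_t^2/2\right)$$
has mean one. Moreover, $\Lambda_{u,i}M_{u,i}=\exp(-\sum_t\Delta_t^2)\ge e^{-4N_i}$.

Call the pair *unlucky* if $M_{u,i}>s^{1/4}$. The expected number of unlucky pairs in $U\times H$ is at most $\ell s^{3/4}N$. Thus there are at most $sN/256$ of them, except with probability $256\ell s^{-1/4}$.

**Conclusion.** Suppose this bound holds and at least $s/32$ types in $U$ are dangerous. These types give at least $sN/128$ fatal pairs whose place is not heavy. At least $sN/256$ of those pairs are not unlucky, and each such pair has $\Lambda_{u,i}\ge s^{-1/2}$. The sum in (2) is then at least $N\sqrt s/256$, which has probability at most $256/\sqrt s$. The total probability is at most $512\ell s^{-1/4}\le1/10$. □

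## B LOWER BOUNDS

### B.1 Proof of Proposition 3.3

**Levels.** We define disjoint sets of types $\mathcal T_{\ell-1},\dots,\mathcal T_0$ from the top down, and write $n_b=|\mathcal T_b|$. Each type of level $b\ge1$ has alphabet $[n_b^2]$. A type $u$ of level $a$ consists of an index in $[s]$ and, for every type $v$ of higher level, a *guess* $c_u(v)$ in the alphabet of $v$. All combinations occur. Thus
$$n_{\ell-1}=s,\qquad n_a=n_{a+1}^{\,2n_{a+1}+1}.$$
For $n\ge16$ we have $(2n+1)\log n\le n^2/2$, so $n_a^2\le\exp(n_{a+1}^2)$. The hypothesis on $s$ gives $n_1^2\le d$ and $n_0^2\le k$.

Assign each level-0 type to its own fixed action, and let $H$ consist of the other actions. Put $\mathcal T=\mathcal T_1\cup\dots\cup\mathcal T_{\ell-1}$. Then
$$N\ge k/2\ge n_1^2,\qquad |\mathcal T|\le2n_1\le N/4.$$
If several types are sent to one place, that action takes the first of them in a fixed order.

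**Payoffs.** The parameter $\zeta$ consists of independent uniform variables of two kinds. Each $v\in\mathcal T$ has a *key* $\sigma_v$ in its alphabet. Each pair of distinct types on a common level $b\ge1$ has a sign $\xi_{uv}=-\xi_{vu}$. The following rules and skew symmetry define $A^\omega$.

- Against a higher-level type $v$, type $u$ receives $+1$ if $c_u(v)=\sigma_v$, and $-1$ otherwise.
- Against another type $v$ on its own level, $u$ receives $\xi_{uv}$. On level 0 it receives $0$.
- Every typed action receives $+1$ against a free place. Two free places tie.

After deleting the at most $2n_1$ occupied places, the matrix has entries $z_i-z_j$, where $z$ indicates level 0. Hence $\operatorname{rank}A^\omega\le4n_1+2\le n_1^2\le r$.

A *champion* is a type all of whose guesses are correct. Every level has exactly $s$ champions. Let $U$ be the set of champions on levels $1,\dots,\ell-1$. For an output $q$, put
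$$h_i=\sum_jq_j(1-A^\omega_{ij}),\qquad \operatorname{Viol}(\omega,q)=\{i:h_i<1/\ell\}.$$
The output is valid exactly when this set is empty. It remains to prove (1).

**Many champions are ready.** Let $p_b$ be the mass of $q$ on actions of level $b$. Call a champion $u$ of level $b\ge1$ *ready* if it is absent and both of the following hold:

1. The lower-level actions that guess $\sigma_u$ correctly have total mass at most $2/n_b^2$.
2. $\sum_{j\text{ of level }b}q_j\,\xi_{u,\operatorname{type}(j)}\ge p_b/n_b$.

Fix $b$. Condition on $\pi$, the keys above level $b$, all keys and signs involving only present types, and the transcript. These determine the game, the output, and the champions of level $b$. The keys of absent level-$b$ types, and their signs against present types, remain independent and uniform because the game does not depend on them.

For an absent champion, condition 1 has probability at least $1/2$ by Markov's inequality. Condition 2 is trivial if $p_b=0$. Otherwise it holds whenever the heaviest level-$b$ action gets sign $+1$ and the remaining sum is nonnegative, which has probability at least $1/4$.

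The number of absent champions is $\operatorname{Bin}(s,1/2)$, so the number of ready ones stochastically dominates $\operatorname{Bin}(s,1/16)$. By the Chernoff bound, every level $b\ge1$ has at least $s/32$ ready champions, except with probability $\ell e^{-s/128}\le1/10$.

**On some level, ready champions are dangerous.** Suppose $q$ is valid. A level-0 champion has $h_i=p_0$, so $p_0\ge1/\ell$. Hence $p_b\le1/\ell$ for some $b\ge1$. Let $u$ be a ready champion of that level.

At least $N/2$ places $i$ are free and have $q_i\le4/N$. Insert $u$ at such a place. It beats every higher-level action, every free place, and every lower-level action that misses its key. In the new world,
$$h_i\le\frac4N+\frac4{n_b^2}+p_b\Big(1-\frac1{n_b}\Big)\le\frac8{n_b^2}+\frac1\ell-\frac1{\ell n_b}<\frac1\ell,$$
because $n_b\ge s>8\ell$. So $i$ becomes a violator.

In any other row $j$, only $A_{ji}$ changes. If $j$ is typed, this entry was $+1$ and cannot increase. If $j$ is free, it falls from $0$ to $-1$. No other action becomes a violator, so $(u,i)$ is fatal and $u$ is dangerous. This proves (1), and Lemma A.1 completes the proof. □

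### B.2 The confidence term

**Lemma B.1.** *For $r\ge2$ and $\delta\le1/4$, we have $\mathcal S_{k,r}(\varepsilon,\delta)\ge\frac14(k-4\lambda)\log(1/\delta)$.*

*Proof.* Let $P_0$ be the transcript law in the zero game. Let $P_i$ be the law in the rank-two game where $i$ receives $+1$ against every other action and all other pairs tie. In the latter game, validity requires $q_i\ge1/\lambda$.

At most $\lambda$ coordinates of a lottery are this large. Hence at least $k-4\lambda$ indices satisfy $P_0(q_i<1/\lambda)\ge3/4$, while $P_i(q_i<1/\lambda)\le\delta$. For each such index, the divergence decomposition and data processing (Kaufmann et al., 2016, Lemma 1) give
$$\tfrac12\mathbb E_0N_i\ge\operatorname{KL}(P_0\|P_i)\ge\tfrac34\log\tfrac1\delta-\log2\ge\tfrac14\log\tfrac1\delta .$$
Sum over these indices, noting that each query involves at most two actions. □

### B.3 Proof of Theorem 5.1

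Let $\varepsilon<1$, $Q=\lceil4/(1-\varepsilon)\rceil$, and $s=\lfloor\log k/\log Q\rfloor$. Give each row a vector of guesses in $[Q]^s$, so that every vector occurs. The places are the $k$ columns, $U=\mathcal T=[s]$, and $\zeta$ consists of independent uniform keys in $[Q]$. A free column has all entries $+1$. A column of type $u$ has $+1$ in the rows that guess $\sigma_u$ and $-1$ elsewhere. Collisions are resolved as before.

Some row is identically $+1$. The two deviation gains of a valid pair $(x,y)$ sum to at most $2\varepsilon$, so
$$\operatorname{Viol}=\{j:(x^\top A)_j<1-2\varepsilon\}$$
is empty for every valid pair.

Call $u$ ready if it is absent and the rows guessing $\sigma_u$ have mass at most $2/Q$. As above, the number of ready types dominates $\operatorname{Bin}(s,1/4)$. Inserting one at any of the at least $k-s\ge k/2$ free columns gives that column payoff at most $-1+4/Q\le-\varepsilon<1-2\varepsilon$. No other column changes. Thus (1) holds for large $k$, and Lemma A.1 with $\ell=1$ gives the lower bound.

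For $\varepsilon=1+g$, use median elimination twice. First find a column $j$ within $g$ of the minimum of row 1. Then find a row $i$ within $g$ of the maximum of column $j$. At $((e_1+e_i)/2,\,e_j)$, the deviation gains are at most $1+g$ and $1+g/2$. □

## C THE UPPER BOUND

We first prove Proposition 3.4 for $d=\log k$, using no rank assumption. Put $\kappa=\log k$ and $d_j=\log^{(j)}k$. Let $K$ be a sufficiently large integer depending only on $\eta$.

If $\kappa<K$, then $k$ is bounded, and we estimate every entry and solve the estimated game. Otherwise, if $d_L<K$, replace $L$ by the largest $L'$ with $d_{L'}\ge K$. This improves the accuracy guarantee, and $d_{L'+1}<K$ keeps the cost $O_\eta(k)$. So assume $d_L\ge K$. Then $d_j\ge d_{j+1}+1$ for $j<L$, and in particular $L\le\kappa$.

### C.1 Three primitives

Reserve $O_\eta(\kappa)$ observations for each pair $i<j$. Their averages, clipped to $[-1,1]$, define a skew-symmetric table $\widehat A$. With probability at least $0.99$, every entry of $\widehat A$ is within $\eta/4$ of $A$. The policy pays for an entry only when it first reads it. We condition on an accurate table. All other observations are independent of it.

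Define
$$B(q)=\{i:(\widehat Aq)_i>5\eta\},\qquad B^+(q)=\{i:(\widehat Aq)_i>\eta\}.$$
Every lottery that we test has support of size $O_\eta(\kappa)$. Computing one value $(\widehat Aq)_i$ therefore costs $O_\eta(\kappa^2)$ queries.

**Lemma C.1** (Solve; Grigoriadis & Khachiyan, 1995). *For nonempty $S\subseteq[k]$, a procedure $\mathsf{Solve}(S)$ returns the empirical distribution $q$ of $m=\lceil4\eta^{-2}\log(2|S|)\rceil$ actions from $S$, with $B^+(q)\cap S=\emptyset$. Its expected cost is $O_\eta(|S|\kappa^2)$.*

*Proof.* Let $\beta=\eta/2$. Given $j_1,\dots,j_t$, give each $i\in S$ weight $\exp(\beta\sum_{u\le t}\widehat A_{ij_u})$. Let $\Phi_t$ be the total weight, and draw $j_{t+1}$ from the normalized weights $p$. Since $p^\top\widehat Ap=0$,
$$\mathbb E[\Phi_{t+1}\mid j_1,\dots,j_t]\le(1+\beta^2)\Phi_t .$$
With probability at least $1/2$, $\Phi_m\le2|S|e^{\beta^2m}$. In that case $(\widehat Aq)_i\le\log(2|S|)/(\beta m)+\beta\le\eta$ for all $i\in S$. The $m|S|$ entries already read suffice to check this conclusion. Restart if it fails. □

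We set $\mathsf{Solve}(\emptyset)=e_1$.

**Lemma C.2** (Scan). *For $\rho\in(0,1]$ and $\gamma\in(0,1/2]$, a procedure $\mathsf{Scan}(q,\rho,\gamma)$ returns a subset of $B(q)$ that contains each member independently with probability at least $\rho(1-\gamma)$. Its expected cost is*
$$O_\eta\big(\rho k\log(1/\gamma)+|B^+(q)|\,\kappa^2\big).$$

*Proof.* Select each action independently with probability $\rho$. For a selected $i$, obtain samples $Y_t$ by querying $(i,J_t)$ with $J_t\sim q$. They have mean $\mu=(Aq)_i$ and satisfy $\mathbb Ee^{v(Y_t-\mu)}\le e^{v^2}$ for all real $v$.

Let $G_n=\sum_{t\le n}(Y_t-3\eta)$, and discard $i$ as soon as $G_n<-\eta^{-1}\log(1/\gamma)$. If $i$ survives $\lceil4\eta^{-2}\log(k/\gamma)\rceil$ samples, compute $(\widehat Aq)_i$ and report $i$ if it lies in $B(q)$.

If $i\in B(q)$, then $\mu\ge4\eta$ and $e^{-\eta G_n}$ is a supermartingale. By the maximal inequality, $i$ is discarded with probability at most $\gamma$.

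If $i\notin B^+(q)$, then $\mu\le2\eta$. Markov's inequality for $e^{\eta G_n/2}$ bounds the probability of surviving $n$ samples by $\gamma^{-1/2}e^{-\eta^2n/4}$. Such an action uses $O_\eta(\log(1/\gamma))$ samples in expectation and reaches the table with probability at most $1/k$. Any other selected action costs $O_\eta(\log(1/\gamma)+\kappa^2)$. □

**Lemma C.3** (Few exploiters). *Let $0\le j<L$, and fix $V\subseteq[k]$ with $|V|\le d_j^8$. Let $R\subseteq V$ contain each member independently with probability at least $\frac12d_{j+1}^{-5}$. With probability at least $1-e^{-d_{j+1}}$, every possible output $q$ of $\mathsf{Solve}(S)$, over all $R\subseteq S\subseteq V$, satisfies*
$$|B^+(q)\cap V|\le d_{j+1}^8 .$$

*Proof.* Apart from $e_1$, each output is described by $O_\eta(d_{j+1})$ members of $V$. There are at most $\exp(O_\eta(d_{j+1}^2))$ such lotteries. For one that violates the displayed bound, $R$ misses $B^+(q)$ with probability at most $\exp(-d_{j+1}^3/2)$. Every output has $B^+(q)\cap R=\emptyset$. A union bound finishes the proof, since $d_{j+1}\ge K$. □

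### C.2 The algorithm

**Algorithm C.1** (Recursive covering).

1. Let $V_0=[k]$. Put each action in $R_0$ independently with probability $d_1^{-5}$.
2. For $j=0,\dots,L-2$, set
$$q_j=\mathsf{Solve}(R_j),\qquad V_{j+1}=V_j\cap B(q_j),\qquad R_{j+1}=V_{j+1}\cap\mathsf{Scan}(q_0,d_{j+2}^{-5},\tfrac12).$$
3. Let $S_1=R_{L-1}$ and $\gamma=1/(100Td_L^8)$. For $t=1,\dots,T$, set
$$x_t=\mathsf{Solve}(S_t),\qquad S_{t+1}=S_t\cup\big(V_{L-1}\cap\mathsf{Scan}(g_t,1,\gamma)\big),$$
where $g_t=x_t$ if $L=1$ and $g_t=q_0$ otherwise. Put $q_{L-1}=\frac1T\sum_tx_t$.
4. Return $\bar q=\frac1L\sum_{j=0}^{L-1}q_j$.

The sets $V_j$ are never listed. Membership is computed from the table only for actions returned by a scan, at cost $O_\eta(\kappa^3)$ each.

**Good events.** For $j\ge1$, the set $V_j$ lies in $B(q_0)$ and is determined before the scan that produces $R_j$. Thus Lemma C.3 applies successively to $R_0,\dots,R_{L-1}$, and each application gives the size bound needed for the next. All its conclusions hold except with probability $\sum_{j=1}^Le^{-d_j}\le2e^{-K}\le0.01$.

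Given these conclusions, $D_t=B(x_t)\cap V_{L-1}$ has size at most $d_L^8$. It lies in $B(g_t)$ and is determined before the $t$th scan of Step 3. Hence $D_t\subseteq S_{t+1}$ for every $t$, except with probability $Td_L^8\gamma=0.01$.

**Correctness.** A member of $S_{t+1}$ lies in no later $D_{t'}$, by Lemma C.1. So each $i\in V_{L-1}$ lies in at most one $D_t$, and
$$(\widehat Aq_{L-1})_i\le5\eta+1/T=6\eta.$$
Each $i\notin V_{L-1}$ has $(\widehat Aq_j)_i\le5\eta$ for some $j\le L-2$. Every action therefore has true payoff at most $7\eta$ against one of the $L$ lotteries, and at most $1$ against the others. This gives $f_A(\bar q)\le(L-1+7\eta)/L$.

**Queries.** We bound the expected cost incurred until a good event first fails. Until then, Lemma C.3 for $j=0$ shows that every scanned lottery has $|B^+|\le d_1^8\le\kappa^8$. Each of the at most $L+T$ scans thus returns at most $\kappa^8$ actions. The costs are as follows.

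- The members of $R_0$ enter at most $T$ calls to $\mathsf{Solve}$ and contribute $O_\eta(k\kappa^{-3})$.
- The remaining solving cost, the membership tests, and the terms $|B^+|\kappa^2$ total $O_\eta(\kappa^{12})=O_\eta(k)$.
- The rest of the scanning cost in Step 2 is $O_\eta(k\sum_{j\le L}d_j^{-5})=O_\eta(k)$.
- The rest of the scanning cost in Step 3 is $O_\eta(k\log(1/\gamma))=O_\eta(kd_{L+1})$.

Stop the algorithm at 100 times this bound. By Markov's inequality, the total failure probability, including an inaccurate table, is at most $0.04$. Since $d_{L+1}=\log^{(L)}d$, Proposition 3.4 holds for $d=\log k$.

### C.3 Low rank

Suppose $r<\kappa$. We may assume $\kappa\ge K$ and raise $r$ to at least $K$. Redefine $d_j=\log^{(j-1)}r$ for $j\ge1$, and reduce to $d_L\ge K$ as before. Lemma C.3 is unchanged for $j\ge1$. We replace only the calls to $\mathsf{Solve}$ associated with $V_0$: the call producing $q_0$ if $L\ge2$, and those producing the $x_t$ if $L=1$.

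**Lemma C.4** (Low-rank solver). *For any $S\subseteq[k]$, one can use $O_\eta(r|S|)$ fresh queries to find a lottery $q$ with support of size $O_\eta(\kappa)$ such that, with probability at least $1-1/(100T)$, $(Aq)_i\le\eta/4$ for all $i\in S$.*

*Proof.* Assume $S\ne\emptyset$. We use the following result of Audibert & Bubeck (2010). For $n$ arms, $\tau$ rounds, and rewards in $[0,1]$ chosen by an adaptive adversary, the INF bandit algorithm has expected regret $O(\sqrt{n\tau})$ against each fixed arm.

Clip observations to a symmetric interval of length $O_\eta(1)$, chosen so that every mean moves by at most $\eta/32$. The clipped means are still skew-symmetric. Run INF on $S$ with rescaled rewards, drawing the opponent in each round independently from INF's own current distribution. Its expected payoff is zero. After $O_\eta(|S|)$ rounds, its average distribution $p$ therefore satisfies $\mathbb E(Ap)_i\le\eta/16$ for every $i\in S$.

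Let $q'$ be the average of $m$ independent runs. Hoeffding's inequality gives $\mathbb P((Aq')_i>\eta/8)\le e^{-m\eta^2/512}$ for each $i\in S$. The rows of $A$ lie in the maximum-norm unit ball of a space of dimension at most $r$. By the volume bound, the rows indexed by $S$ contain an $(\eta/16)$-net of size at most $(1+32/\eta)^r$. So $m=O_\eta(r)$ gives $(Aq')_i\le3\eta/16$ throughout $S$, except with probability $1/(200T)$.

Finally, let $q$ be the empirical distribution of $O_\eta(\kappa)$ draws from $q'$. This uses no queries and gives $\|A(q-q')\|_\infty\le\eta/16$, except with probability $1/(200T)$. □

Such an output has $B^+(q)\cap S=\emptyset$, as the algorithm requires. It remains to replace Lemma C.3 for $j=0$.

The set of all vectors $Aq$ has an $(\eta/4)$-net of size at most $(1+8/\eta)^r$. Suppose $(Aq)_i\le\eta/4$ on $R_0$ and $|B^+(q)|>r^8$. The net point nearest to $Aq$ then exceeds $\eta/2$ on more than $r^8$ coordinates, and $R_0$ misses all of them. Since $R_0$ has sampling rate $r^{-5}$, this happens for some net point with probability at most $(1+8/\eta)^re^{-r^3}\le e^{-r}$.

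The replaced calls cost $O_\eta(r(kr^{-5}+r^8))=O_\eta(k)$ in expectation and add $0.01$ to the failure probability. The rest of Appendix C.2 applies unchanged. This completes the proof of Proposition 3.4. □

## D PROOFS OF THE MAIN THEOREMS

*Proof of Theorems 3.1 and 4.1.* Theorem 3.1 is the case $r=k$ of Theorem 4.1.

For the upper bound, put $L=\ell-1<\lambda$. Choose $\eta$ so that $\varepsilon'=1-(1-7\eta)/L<\varepsilon$. In cycle $t$, draw a fresh candidate from Proposition 3.4 and check it using Lemma 2.1 with $\alpha=\delta/(2t^2)$. Return the first accepted candidate. The error probabilities sum to less than $\delta$. Each cycle accepts with probability greater than $1/2$, so the expected cost is $O_\varepsilon(k[\log^{(\ell-1)}d+\log(1/\delta)])$.

For the lower bound, Lemma B.1 gives $\Omega(k\log(1/\delta))$ once $k\ge8\lambda$. Let $s=\lfloor(\log^{(\ell-2)}d)^{1/2}\rfloor$. If $s<(5120\ell)^4$, then $\log^{(\ell-1)}d=O_\varepsilon(1)$ and nothing more is needed. Otherwise, since $\varepsilon\le1-1/\ell$ and $\delta\le1/4$, Proposition 3.3 gives $\Omega(k\log^{(\ell-1)}d)$. The larger of the two bounds is at least half their sum. □

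*Proof of Theorem 3.2.* For the upper bound, apply Proposition 3.4 with $L=\log^*k$ and $1-7\eta\ge1/(1+\theta)$. The query cap is $C_\eta k$.

For the lower bound, let $\ell=\lceil\lambda\rceil$ and $x=\log^{(\ell-1)}k$. Then $\log^*x=\log^*k-\ell+1\ge\theta\log^*k$, so $x$ eventually exceeds every fixed polynomial in $\ell$. Proposition 3.3 applies with $s=\lfloor\sqrt x\rfloor$, which tends to infinity. □
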